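# The Exact Worst Case of the Discrete Newton's Algorithm for the Submodular Line Search Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The submodular line search problem asks how far one can move from a point of a submodular polytope in a prescribed direction. We determine exactly how many iterations the discrete Newton's algorithm needs for it in the worst case. On a ground set of size $n$, with the standard initialization, the answer is $\lfloor n^2/4\rfloor+1$ for arbitrary directions and $n$ for nonnegative directions. If any upper bound on the optimum may be used as the initial value, and the direction has $p\ge1$ positive and $q$ negative entries, the answer is $p(q+1)+1$. We also consider algorithms that access the submodular function only through the parametric minimization used in a Newton step. Given an upper bound on the optimum, $p(q+1)$ such minimizations suffice, and in the worst case even a randomized algorithm cannot use fewer.

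## 1 Introduction

We begin with the definitions and the algorithm, and then compare our bounds with the known ones.

### 1.1 Submodular Functions

Let $V$ be a set of $n$ elements. A function $f:2^V\to\mathbb R$ is *submodular* if

$$f(A)+f(B)\ge f(A\cap B)+f(A\cup B)\qquad\text{for all }A,B\subseteq V.$$

Our constructions are sums of two standard examples. One is the *modular* function $x(S)=\sum_{j\in S}x_j$ of a vector $x$. The other is the *cut function* of a directed graph with nonnegative capacities, which maps $S$ to the total capacity of the arcs leaving $S$.

### 1.2 Submodular Line Search and Discrete Newton's Algorithm

The *submodular polytope* of $f$ is $P(f)=\{x\in\mathbb R^V: x(S)\le f(S)\text{ for all }S\subseteq V\}$. After the starting point is translated to the origin, line search in $P(f)$ takes the following form.

**Problem 1.** *Given a nonnegative submodular function $f$ with $f(\emptyset)=0$ and a vector $a\in\mathbb R^V$ with a positive entry, find $\delta^*=\max\{\delta:\delta a\in P(f)\}$.*

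Write

$$k_\delta(S)=f(S)-\delta a(S),\qquad h(\delta)=\min_S k_\delta(S).$$

**Algorithm 1** (Discrete Newton's Algorithm). Choose $\delta_1\ge\delta^*$. For $i=1,2,\dots$:

1. Find any minimizer $S_i$ of $k_{\delta_i}$.
2. If $h(\delta_i)=0$, return $\delta_i$. Otherwise set $\delta_{i+1}=f(S_i)/a(S_i)$.

The *standard initialization* is $\delta_1=\min\{f(\{j\})/a_j:a_j>0\}$. As in [1], we count the last iteration, in which the algorithm returns. The following facts are standard.

**Lemma 2** ([3])**.** *Algorithm 1 terminates. If it takes $t+1$ iterations, then $\delta_1>\dots>\delta_{t+1}=\delta^*\ge0$ and $a(S_1)>\dots>a(S_t)>0$.*

For nonnegative $a$, at most $n+1$ iterations occur ([7], [5]). The main theorem of Artemova and Yu [1, Theorem 9] shows that $n+1$ is attained when $\delta_1$ may be chosen large. They ask for a linear lower bound under the standard initialization, and for a quadratic lower bound when $a$ is arbitrary.

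For arbitrary $a$, Goemans, Gupta and Jaillet [3] proved the upper bound $n^2+O(n\log^2n)$. Dadush, Koh, Natura and Végh [2] proved the bound $2n^2+2n+4$ for an accelerated variant. More recently, Gupta and Zhu [4] gave a weakly polynomial algorithm based on cutting planes, and raised the question of whether more aggressive Newton steps converge faster.

We give the exact worst case for every $n$, and for every number of positive and negative entries.

**Theorem 3.** *The largest possible number of iterations of Algorithm 1 is exactly*

1. *$n$, for nonnegative $a$ with the standard initialization;*
2. *$\lfloor n^2/4\rfloor+1$, for arbitrary $a$ with the standard initialization;*
3. *$p(q+1)+1$, over all $a$ with $p\ge 1$ positive and $q\ge0$ negative entries and all $\delta_1\ge\delta^*$.*

*The upper bounds hold, and the extremal instances attain them, however ties between minimizers are broken.*

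The theorem of [1] is the lower bound in part 3 for $q=0$. Maximizing part 3 over $p+q\le n$ gives $\lfloor (n+1)^2/4\rfloor+1$. We also show that the accelerated variant of [2] has the same worst case as in part 3 (Corollary 15). In fact, no other rule for choosing the values $\delta_i$ can save more than the final, verifying minimization in the worst case (Theorem 16).

### 1.3 Outline

Section 2 treats nonnegative vectors $a$ and proves part 1 of Theorem 3. Section 3 treats arbitrary vectors. It contains the upper bound, which is the main work, followed by the matching construction and its extension to other algorithms. Section 4 lists some remaining questions.

## 2 Nonnegative Vectors a

### 2.1 A Linear Upper Bound

The nesting argument of Topkis [7] gains one iteration under the standard initialization.

**Theorem 4.** *If $a$ is nonnegative, Algorithm 1 with the standard initialization takes at most $n$ iterations.*

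*Proof.* Suppose that it takes $t+1\ge2$ iterations. For $i<j\le t$, submodularity gives

$$k_{\delta_i}(S_i)+k_{\delta_j}(S_j)\ge k_{\delta_i}(S_i\cup S_j)+k_{\delta_j}(S_i\cap S_j)+(\delta_i-\delta_j)\,a(S_j\setminus S_i).$$

Since $S_i$ and $S_j$ are minimizers, $a(S_j\setminus S_i)=0$. Thus $U_i=S_i\cup\dots\cup S_t$ satisfies $a(U_i)=a(S_i)$, and Lemma 2 gives $U_1\supsetneq\dots\supsetneq U_t=S_t$. We have $k_{\delta_1}(S_t)<0$, whereas $k_{\delta_1}$ is nonnegative on sets with at most one element. Hence $|S_t|\ge2$ and $t\le n-1$. □

### 2.2 A Matching Lower Bound With the Standard Initial δ

On a modular function, the standard initialization is already optimal [1]. We therefore add a cut function that makes every singleton expensive and vanishes on the intended minimizers.

**Theorem 5.** *For every $n\ge1$ there is an instance with $a=(1,\dots,1)$ on which Algorithm 1 with the standard initialization takes $n$ iterations.*

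*Proof.* The case $n=1$ is trivial. For $n\ge2$, let $V=[n]$, $b_1=b_2=0$, and $b_j=j!$ for $j\ge3$. Let $f$ be the sum of the modular function $b$ and the cut function of the arcs $(1,2)$ and $(j,1)$, $2\le j\le n$, each of capacity $(n+1)!$. Then $\delta_1=(n+1)!>b_n$.

Put $b_{n+1}=\infty$. If $j\ge2$ and $b_j<\delta<b_{j+1}$, then $[j]$ uniquely minimizes $b(S)-\delta|S|$, and no arc leaves $[j]$. So $[j]$ uniquely minimizes $k_\delta$, and its value is negative. The next iterate is $b([j])/j$. It lies strictly between $b_{j-1}$ and $b_j$ if $j\ge3$, and it is $0$ if $j=2$. The algorithm thus visits $[n],[n-1],\dots,[2]$ and returns in iteration $n$. □

## 3 Arbitrary Vectors a

### 3.1 An Exact Quadratic Upper Bound

We first describe the idea. A set *separates* the ordered pair $(u,v)$ if it contains $u$ but not $v$. We will charge the iterations to separated pairs in which $a_u>0$ and $v$ is either a negative element or a dummy element. There are $p(q+1)$ such pairs.

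If the pairs run short, then some minimizer can be imitated by unions and intersections of the minimizers found after it, and submodularity shows that the imitation is strictly better. Comparing a minimizer with the ring family generated by later ones is the method of [3]. That analysis needs a separate count of the iterations in which $a(S_i)$ drops quickly, and it loses further iterations around each of them. We avoid both losses by grouping the elements that later minimizers do not distinguish. The weights of these groups control the drop in $a(S_i)$ at the point where the pairs would first run short.

#### 3.1.1 Newton Sequences

Let $W$ be a finite set, and let $\mathcal L$ be a family of subsets of $W$ closed under union and intersection. Let $f$ be nonnegative and submodular on $\mathcal L$, and let $a\in\mathbb R^W$ satisfy $a(W)=0$. We call $a(S)$ the *weight* of $S$, and take the minimum defining $h$ over $\mathcal L$. Problem 1 is the case

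$$W=V\cup\{\infty\},\qquad a_\infty=-a(V),\qquad\mathcal L=2^V.$$

The advantage of this setting is a symmetry. We may replace each $S\in\mathcal L$ by $W\setminus S$, keeping its $f$-value, and replace $a$ by $-a$. All weights of members of $\mathcal L$, and all values of $k_\delta$, are preserved.

**Definition 6.** *Sets $T_1,\dots,T_t\in\mathcal L$ form a* Newton sequence *if there are $\lambda_1,\dots,\lambda_t>0$ such that*

$$k_{\lambda_l}(T_l)=h(\lambda_l)<0\quad(l\le t),\qquad k_{\lambda_l}(T_{l+1})\ge0\quad(l<t).$$

A run of Algorithm 1 with $t+1$ iterations gives a Newton sequence **in reverse order**, with $T_l=S_{t+1-l}$ and $\lambda_l=\delta_{t+1-l}$.

Fix a Newton sequence. Put $\alpha_l=a(T_l)$, which is positive because $f\ge0$, and put $\rho_l=f(T_l)/\alpha_l$. The definition gives

$$\rho_1<\lambda_1\le\rho_2<\lambda_2\le\cdots\le\rho_t<\lambda_t.$$

Call $S\in\mathcal L$ *$l$-violated* if $k_{\lambda_l}(S)<0$. The *excess* of $S$ at $\delta$ is $e_\delta(S)=k_\delta(S)-h(\delta)\ge0$.

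**Lemma 7.** *The following hold for members of $\mathcal L$.*

*(a) If $S$ is $l$-violated, then $a(S)>0$ and $k_\delta(S)<0$ for all $\delta\ge\lambda_l$.*

*(b) We have $k_\delta(S)\ge k_\delta(T_l)$ if $a(S)\ge\alpha_l$ and $\delta\le\lambda_l$, and also if $a(S)\le\alpha_l$ and $\delta\ge\lambda_l$.*

*(c) If $l<t$ and $S$ is $l$-violated, then $a(S)<\alpha_{l+1}$. In particular, $\alpha_l<\alpha_{l+1}$.*

*(d) Both $e_\delta(A\cap B)$ and $e_\delta(A\cup B)$ are at most $e_\delta(A)+e_\delta(B)$.*

*(e) If $B$ is $l$-violated, so are $B\cap T_l$ and $B\cup T_l$. The intersection and the union of any nonempty subfamily of $T_1,\dots,T_l$ are $l$-violated.*

*Proof.* Part (a) follows from $f\ge0$. Part (b) follows from

$$k_\delta(S)-k_\delta(T_l)=e_{\lambda_l}(S)+(\lambda_l-\delta)(a(S)-\alpha_l).$$

If $a(S)\ge\alpha_{l+1}$, then (b) gives $k_{\lambda_l}(S)\ge k_{\lambda_l}(T_{l+1})\ge0$, proving (c). Part (d) holds because $e_\delta$ is submodular and nonnegative. The first claim in (e) follows from (d) and $e_{\lambda_l}(T_l)=0$. For the second, combine the sets in increasing order of index, using (a) at each step. □

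#### 3.1.2 Atoms and Representatives

Partition $W$ according to membership in $T_1,\dots,T_l$, and call the parts *$l$-atoms*. An atom is *positive* or *negative* if its weight is. By Lemma 7, the *inner* atom $T_1\cap\dots\cap T_l$ is positive and the *outer* atom $W\setminus(T_1\cup\dots\cup T_l)$ is negative. Single entries of $a$ can be far larger than $\alpha_l$, but weights of atoms cannot.

**Lemma 8.** *For $l<t$, every $l$-atom $C$ satisfies $|a(C)|<\min\{\alpha_{l+1},2\alpha_l\}$.*

*Proof.* We order the atoms recursively, starting from $T_1,W\setminus T_1$. Given the order $C_1,C_2,\dots$ of the $(l-1)$-atoms, list first the sets $C_i\cap T_l$ and then the sets $C_i\setminus T_l$, each in order of $i$, omitting empty sets.

Call the union of an initial segment a *prefix*. A new prefix other than $\emptyset$, $T_l$ and $W$ has the form $B\cap T_l$ or $B\cup T_l$, where $B\ne\emptyset,W$ is an old prefix. By induction and Lemma 7(a),(e), every prefix other than $\emptyset$ and $W$ is $l$-violated. Hence all prefixes have weight in $[0,\alpha_{l+1})$.

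Moreover, $a(B\cap T_l)$ and $a(B\cup T_l)$ are positive, and their sum is $a(B)+\alpha_l<2\alpha_l$. So all prefixes also have weight in $[0,2\alpha_l)$. Every atom is the difference of two consecutive prefixes. □

**Definition 9.** *A* system of representatives *selects, for each $l$, one element of every $l$-atom of nonzero weight. Let $P_l$ and $N_l$ be the elements selected from positive and from negative $l$-atoms. We require that*

- *$P_1\subseteq\dots\subseteq P_t$ and $N_1\subseteq\dots\subseteq N_t$;*
- *the unique element $u_0$ of $P_1$ lies in every $T_l$, and the unique element $v_0$ of $N_1$ lies in none.*

*We write $E_l$ for the set of pairs in $P_l\times N_l$ that are separated by at least one of $T_1,\dots,T_l$.*

In the setting of Problem 1 there is such a system with

$$P_t\subseteq\{u\in V:a_u>0\},\qquad N_t\subseteq\{v\in V:a_v<0\}\cup\{\infty\}.\tag{1}$$

Indeed, represent the outer $t$-atom by $\infty$, and every other $t$-atom of nonzero weight by an element of the same sign. Then proceed downwards in $l$. Each $l$-atom of nonzero weight contains an $(l+1)$-atom of the same sign, and inherits its representative. For the inner and outer atoms, inherit from the inner and outer atoms respectively.

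Our aim is to prove $|E_l|\ge l$.

#### 3.1.3 A Numerical Inequality

The second hypothesis below is a form of Radzik's inequality for consecutive Newton steps [6]. The first will come from Lemma 8.

**Lemma 10.** *Let $s\ge1$, $0<b_0<\dots<b_s$ and $g_0,\dots,g_s>0$. Suppose that for $1\le i\le s$,*

$$b_s\le(i+2)\,b_{s-i}\qquad\text{and}\qquad b_{i-1}(g_{i-1}+g_i)\le b_ig_i.$$

*Then*

$$(2s-1)b_0g_0+\sum_{i=2}^{s-1}b_i(g_1+\dots+g_{i-1})\le b_sg_s.$$

*Proof.* Put $\beta_\ell=b_{s-\ell}/b_s\ge1/(\ell+2)$, and define

$$\eta_\ell=\prod_{i=1}^{\ell}\Big(\frac{\beta_{i-1}}{\beta_i}-1\Big),\qquad\sigma_\ell=\eta_\ell\,(\beta_1+\dots+\beta_{\ell-1}).$$

The second hypothesis gives $g_{s-\ell}\le\eta_\ell g_s$. After exchanging the order of summation, it suffices to prove

$$\Sigma:=(2s-1)\beta_s\eta_s+\sum_{\ell=2}^{s-1}\sigma_\ell\le1.$$

The geometric mean is superadditive, so $\eta_\ell^{1/\ell}+1\le\beta_\ell^{-1/\ell}$. With $\pi_\ell=((\ell+2)^{1/\ell}-1)^\ell$, this yields

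$$\eta_\ell\le\pi_\ell,\qquad\beta_s\eta_s\le(1-\beta_s^{1/s})^s\le\frac{\pi_s}{s+2}.$$

We have $\pi_1=2$, $\pi_2=1$, $\pi_3<0.358$, $\pi_4<0.102$, $\pi_5<0.0245$ and $\pi_6<0.0052$. For $\ell\ge7$ we have $\pi_\ell<(3/8)^\ell$, since $(\ell+2)^{1/\ell}\le9^{1/7}<11/8$.

For $s=1$ and $s=2$ we get $\Sigma\le2/3$ and $\Sigma\le3/4$. For $s\ge3$, write $x=\beta_1$, $y=\beta_2\ge1/4$ and $z=\beta_3\ge1/5$. Since $\eta_2=(1-x)(x-y)/(xy)$, the AM–GM inequality gives

$$\sigma_2=x\eta_2\le\frac{(1-y)^2}{4y},\qquad y\eta_2\le(1-\sqrt y)^2\le\frac49(1-y)^2.\tag{2}$$

In particular, $\Sigma\le\pi_3+9/16<1$ if $s=3$.

Now let $s\ge4$. From $\beta_4\ge1/6$ we get $\eta_4\le(6z-1)\eta_3$. Together with $\eta_3=\eta_2(y-z)/z$, this gives

$$\sigma_3+\sigma_4\le\eta_2\,(y-z)\big(6(x+y+z)-1\big).$$

The right side has derivative $\eta_2(1-6x-12z)<0$ in $z$, so we may replace $z$ by $1/5$. Using (2), and then $1/y\ge8-16y$, we obtain

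$$
\begin{aligned}
\sigma_2+\sigma_3+\sigma_4&\le x\eta_2\Big(6y-\frac15\Big)+y\eta_2(6y-1)\\
&\le(1-y)^2\Big(\frac32-\frac1{20y}+\frac49(6y-1)\Big)\\
&\le\frac{(1-y)^2(59+312y)}{90}.
\end{aligned}
$$

The last expression decreases on $[1/4,1]$, so it is at most $137/160<0.857$. If $s=4$, then $\Sigma<0.857+7\pi_4/6<1$. If $s\ge5$, the remaining terms of $\Sigma$ total at most

$$\sum_{\ell\ge5}(\ell-1)\pi_\ell<0.098+0.026+\sum_{\ell\ge7}(\ell-1)(3/8)^\ell<0.136,$$

and again $\Sigma<1$. □

#### 3.1.4 Counting Separated Pairs

**Proposition 11.** *For every Newton sequence and every system of representatives, $|E_l|\ge l$ for all $l\le t$.*

*Proof.* The sets $E_l$ increase with $l$, and $E_1=\{(u_0,v_0)\}$. Suppose that the claim first fails at $j+1\le t$. Then $E_{j+1}=E_j$, $|E_j|=j$, and

$$|E_j\setminus E_l|\le j-l\qquad(1\le l\le j).\tag{3}$$

*Step 1: the relevant representatives appear early.* Put $X=P_{j+1}\cap T_{j+1}$ and $Y=N_{j+1}\setminus T_{j+1}$. Then $u_0\in X$, $v_0\in Y$, and $X\times Y\subseteq E_j$. The complementation symmetry exchanges $P_l$ with $N_l$, and $X$ with $Y$, so we may assume $|X|\le|Y|$. Let

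$$r=|X|-1,\qquad m=j-r.$$

Since $j\ge(r+1)^2$, we have $m\ge1$, and $m\ge3$ if $r\ge1$. We claim:

- (i) $X\subseteq P_m$ and $Y\subseteq N_m$.
- (ii) If $r\ge1$, at most one element of $X\cup Y$ lies outside $P_{m-1}\cup N_{m-1}$.

An element violating (i) would belong to at least $r+1$ pairs of $E_j\setminus E_m$. Two elements violating (ii) would together belong to at least $2r+1>r+1$ pairs of $E_j\setminus E_{m-1}$. Both contradict (3).

*Step 2: sets that imitate $T_{j+1}$.* For $(u,v)\in X\times Y$, let $\tau(u,v)\le j$ be the least index $l$ for which $T_l$ separates $(u,v)$. By (i), $u$ and $v$ lie in different $m$-atoms. In particular, $\tau(u_0,v)\le m$ and $\tau(u,v_0)\le m$.

List $X\setminus\{u_0\}$ as $u_1,\dots,u_r$ in nondecreasing order of $\max_{v\in Y}\tau(u,v)$, and put $X_i=\{u_0,\dots,u_i\}$. Then

$$\big|\{(u,v)\in X_i\times Y:\tau(u,v)>m+c\}\big|\le i-c\qquad(0\le c\le i\le r).\tag{4}$$

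Indeed, by (3), at most $r-c$ pairs of $X\times Y$ have $\tau>m+c$. If one of them lies in $X_i\times Y$, then the ordering forces each of $u_{i+1},\dots,u_r$ to belong to another.

Define

$$A_u=\bigcap_{v\in Y}T_{\tau(u,v)},\qquad B_0=A_{u_0},\qquad B_i=A_{u_1}\cup\dots\cup A_{u_i}\quad(1\le i\le r).$$

The set $B_i$ contains $X_i$, since $u_0$ lies in every $T_l$, and it is disjoint from $Y$. By (4) with $c=i$, it is a union of $(m+i)$-atoms.

*Step 3: their weights.* For $m\le l\le j+1$, let $w_l(i)$ be the total weight of the $l$-atoms whose representative lies in $X_i\cup(N_l\setminus Y)$. For any union $C$ of $l$-atoms,

$$\text{the contribution of $C$ to $w_l(i)$ is at most }\begin{cases}0&\text{if }C\cap X_i=\emptyset,\\ a(C)&\text{if }C\cap Y=\emptyset.\end{cases}\tag{5}$$

In the first case only negative atoms in $C$ are counted, and in the second all negative atoms in $C$ are counted.

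By (i), an $l$-atom counted in $w_l(i)$ misses $Y$, and an uncounted one misses $X_i$. Applying (5) to these atoms at level $l+1$ gives

$$w_{l+1}(i)\le w_l(i)\qquad(m\le l\le j).\tag{6}$$

Put $\gamma_i=w_{m+i}(i)$. Every positive atom counted in $\gamma_i$ lies in $B_i$, and every negative $(m+i)$-atom in $B_i$ is counted. Therefore

$$a(B_i)\ge\gamma_i.$$

By (6), $\gamma_r\ge w_{j+1}(r)=\alpha_{j+1}$. So there is a least $s\le r$ with

$$\gamma_s\ge\alpha_{m+s+1}.$$

The set $B_0$ is $m$-violated by Lemma 7(e), so $\gamma_0\le a(B_0)<\alpha_{m+1}$. Hence $1\le s\le r$.

*Step 4: the weights $\alpha_l$ grow slowly.* Write $b_i=\alpha_{m+i}$ for $0\le i\le s+1$. For $0\le i<s$, the sum $w_{m+i}(s)$ counts $s-i$ more atoms than $\gamma_i$ does. By (6), Lemma 8 and the minimality of $s$,

$$b_s<\gamma_s\le w_{m+i}(s)<\gamma_i+(s-i)b_{i+1}<(s-i+1)b_{i+1}.\tag{7}$$

To compare $b_s$ with $b_0$, group the terms of $w_m(s)$ by $(m-1)$-atoms $C$. By (5), only atoms meeting $X_s$ can contribute positively, and there are at most $s+1$ of them.

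If such an atom misses $Y$, it contributes at most $a(C)<\alpha_m$, by (5) and Lemma 8. If it meets $Y$, it contains two elements of $X\cup Y$, at least one of which is not its representative. By (ii), this happens for at most one $C$. That atom splits into one positive and one negative $m$-atom, so it contributes less than $2\alpha_m$ by Lemma 8. Thus

$$b_s<\gamma_s\le w_m(s)<(s+2)b_0.\tag{8}$$

Inequalities (7) and (8) are the first hypothesis of Lemma 10.

*Step 5: the step lengths.* Put $\mu=\rho_{m+1}\ge\lambda_m$ and $H=-h(\mu)>0$. Define

$$g_0=H/b_0,\qquad g_i=\rho_{m+i+1}-\rho_{m+i}\quad(1\le i\le s).$$

For $2\le i\le s$ and $\delta=\rho_{m+i+1}$, Lemma 7(b) gives

$$-b_ig_i=k_\delta(T_{m+i})\le k_\delta(T_{m+i-1})=-b_{i-1}(g_{i-1}+g_i).$$

For $i=1$, take a minimizer $Z$ of $k_\mu$ with $a(Z)\ge b_0$. One exists, because Lemma 7(b) lets us replace a minimizer of smaller weight by $T_m$. Since $k_\mu(Z)<0=k_\mu(T_{m+1})$, Lemma 7(b) also forces $a(Z)<b_1$. Applying it once more, at $\delta=\rho_{m+2}$, gives

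$$-b_1g_1\le k_\delta(Z)=-H-a(Z)g_1\le-b_0(g_0+g_1).$$

This verifies the second hypothesis of Lemma 10.

*Step 6: the contradiction.* For $1\le i\le s+1$, let

$$D_i=e_\mu(T_{m+i})=H+b_i(g_1+\dots+g_{i-1}).$$

These numbers are positive and increasing. Lemma 10 gives

$$D_{s+1}-D_s\ge b_sg_s\ge sH+D_1+\dots+D_{s-1}.\tag{9}$$

In the definition of $A_u$, first intersect the sets with $\tau(u,v)\le m$. There is at least one, namely that for $v=v_0$. Their intersection is $m$-violated, so its excess at $\mu$ is less than $H$. Lemma 7(d) now yields

$$e_\mu(B_s)<sH+\sum_{\substack{(u,v)\in X_s\times Y\\ \tau(u,v)>m}}D_{\tau(u,v)-m}\le sH+D_1+\dots+D_s.$$

For the last inequality, (4) shows that the sum has at most $s$ terms, and that the $c$-th largest index $\tau(u,v)-m$ is at most $s-c+1$.

With (9), we obtain $e_\mu(B_s)<D_{s+1}$. But $a(B_s)\ge\gamma_s\ge\alpha_{m+s+1}$ and $\mu\le\lambda_{m+s+1}$, so Lemma 7(b) gives $e_\mu(B_s)\ge D_{s+1}$. □

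**Theorem 12.** *In Problem 1, let $a$ have $p$ positive and $q$ negative entries. Every Newton sequence has length at most $p(q+1)$. Hence Algorithm 1 takes at most $p(q+1)+1$ iterations from any $\delta_1\ge\delta^*$. With the standard initialization, it also takes at most $\lfloor n^2/4\rfloor+1$ iterations.*

*Proof.* Let the sequence have length $t\ge1$, and choose representatives satisfying (1). Proposition 11 gives $t\le|P_t||N_t|\le p(q+1)$.

Now suppose that the sequence comes from a run with the standard initialization, so that $\lambda_t=\delta_1$. No singleton is $t$-violated, but the inner $t$-atom is. That atom therefore has at least two elements, and only one of them is a representative. Thus $|P_t|+|N_t|\le|W|-1=n$, and $t\le\lfloor n^2/4\rfloor$. □

### 3.2 A Matching Lower Bound

Fix $p\ge1$ and $q\ge0$, and put $M=p(q+1)$. Let $V=P\cup N$, where $P=\{u_1,\dots,u_p\}$ and $N=\{v_1,\dots,v_q\}$. Set

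$$a_u=q+1\quad(u\in P),\qquad a_v=-1\quad(v\in N).\tag{10}$$

Each $l\in[M]$ can be written uniquely as $l=(i-1)(q+1)+j+1$ with $1\le i\le p$ and $0\le j\le q$. Define

$$T_l=\{u_1,\dots,u_i\}\cup\{v_{j+1},\dots,v_q\},\qquad\text{so that }a(T_l)=l.$$

We will make the algorithm visit $T_M,\dots,T_1$. It then takes in the negative elements one at a time, drops all of them together with one positive element, and repeats. A pattern of this kind was proposed on experimental grounds in [1, Section 3.2.4]. We realize it with geometrically growing function values, in the spirit of the geometrically increasing sequences of [3].

**Lemma 13.** *Let $0<\rho_1<\dots<\rho_{M+1}=1$ satisfy $\rho_{l+1}-\rho_l\ge3M(\rho_l-\rho_1)$ for all $l\in[M]$. There is a nonnegative submodular $f$, with $f(\emptyset)=f(N)=0$ and $f(T_l)=l\rho_l$, such that $\delta^*=\rho_1$ and:*

*(a) $N$ minimizes $k_\delta$ for $\delta<0$, and $\emptyset$ minimizes $k_\delta$ for $0\le\delta\le\rho_1$;*

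*(b) if $l\in[M]$ and $\delta-\rho_1>M(\rho_l-\rho_1)$, every minimizer of $k_\delta$ is one of $T_l,\dots,T_M$.*

*Proof.* Add a vertex $v_0$ that belongs to no set, and give the arc $(u_i,v_j)$ the label $(i-1)(q+1)+j+1$. The largest label of an arc leaving $T_l$ is $l$. Put $D_l=l(\rho_l-\rho_1)$, and choose capacities $c_1,c_2,\dots$ in turn so that the arcs leaving $T_l$ have total capacity $D_l$.

We have $c_1=D_1=0$ and $D_{l+1}\ge3D_l$. By induction, for $l\ge2$,

$$D_l\ge c_l\ge D_l-\sum_{i<l}D_i\ge D_l/2>D_{l-1}.$$

Add also an unlabelled arc $(v,u_1)$ of capacity $\rho_1$ for each $v\in N$. Let $\kappa$ be the cut function of all these arcs, restricted to subsets of $V$, and set

$$f(S)=\rho_1a(S)+\kappa(S).$$

This function is submodular and has the stated values. It is nonnegative: if $u_1\in S$ then $a(S)>0$, and otherwise $\kappa(S)\ge\rho_1|S\cap N|$.

Since $k_0$ and $k_{\rho_1}$ are nonnegative, so is $k_\delta$ for $0\le\delta\le\rho_1$. For $\delta>\rho_1$ we have $k_\delta(T_1)<0$, so $\delta^*=\rho_1$. The set $N$ minimizes both $f$ and $a$, and (a) follows.

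For (b), put $\varepsilon=\delta-\rho_1>0$, so that $k_\delta=\kappa-\varepsilon a$. A minimizer $S$ has $k_\delta(S)<0$, so $a(S)>0$ and $S$ meets $P$. Let $i$ be the largest label of an arc leaving $S$. Then $a(S)\le i$, with equality only for $S=T_i$. If $S\ne T_i$, then $i\ge2$ and

$$k_\delta(S)\ge c_i-\varepsilon(i-1)>k_\delta(T_{i-1}),$$

which is impossible. Hence $S=T_i$. Finally, $\varepsilon>D_l$ by assumption, so $i<l$ would give $k_\delta(T_i)\ge-\varepsilon(l-1)>D_l-\varepsilon l=k_\delta(T_l)$. □

Suitable numbers $\rho_l$ are easy to find. Given positive integers $K_1,\dots,K_M$, set

$$d_{M+1}=\rho_{M+1}=1,\qquad d_l=(6M)^{-K_l}d_{l+1},\qquad\rho_l=\rho_{l+1}-d_l.\tag{11}$$

Then $\rho_l-\rho_1=\sum_{i<l}d_i\le d_l/(3M)$ for $l\le M+1$, so the hypotheses of Lemma 13 hold.

**Theorem 14.** *For all $p\ge1$ and $q\ge0$, there is an instance with direction (10) on which Algorithm 1 takes $p(q+1)+1$ iterations from any $\delta_1\ge1$. For every $n\ge1$, there is an instance on $n$ elements on which it takes $\lfloor n^2/4\rfloor+1$ iterations with the standard initialization.*

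*Proof.* Take $f$ from Lemma 13. By part (b), $T_M$ is the unique minimizer at every $\delta\ge1$. At $\delta=\rho_{l+1}$, the minimizers are among $T_l,\dots,T_M$, and only $T_l$ has a negative value. The iterates are therefore $\delta_1,\rho_M,\dots,\rho_1$, which makes $M+1$ iterations.

For the second claim we may assume $n\ge2$. Take $p=\lfloor n/2\rfloor$ and $q=\lceil n/2\rceil-1$, so that $M=\lfloor n^2/4\rfloor$. Add an $n$-th element $z$ with $a_z=0$, and an arc $(u,z)$ of capacity $q+1$ for every $u\in P$. Each singleton in $P$ now has value at least $q+1$, so the standard initialization gives $\delta_1\ge1$. For $\delta>\rho_1$, the new minimizers are exactly the old ones with $z$ added, and their values are unchanged. The run again has $M+1$ iterations. □

Theorems 4, 5, 12 and 14 together prove Theorem 3.

### 3.3 Lower Bounds for Other Algorithms

The accelerated method of [2] computes the Newton point $\delta=f(S_i)/a(S_i)$ and then minimizes $k_{\delta'}$ at $\delta'=2\delta-\delta_i$. It moves to $\delta'$ if the minimizer found there has negative value and positive weight. Otherwise it moves to $\delta$.

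**Corollary 15.** *Over all directions with $p\ge1$ positive and $q$ negative entries and all $\delta_1\ge\delta^*$, the accelerated method has exactly $p(q+1)+1$ iterates in the worst case, counting $\delta_1$ and $\delta^*$.*

*Proof.* Each new iterate is at most the Newton point. So the minimizers at the iterates larger than $\delta^*$, in reverse order, form a Newton sequence, and Theorem 12 applies. On the instance of Lemma 13 with $\delta_1=1$, every trial point $2\rho_l-\rho_{l+1}$ is smaller than $\delta^*$ and is rejected. The iterates are then those of Theorem 14. □

More generally, a *parametric query* submits a real number $\delta$ and receives a minimizer $S$ of $k_\delta$, chosen by the oracle, together with $f(S)$.

**Theorem 16.** *Consider algorithms for Problem 1 that are given $a$ and the promise $\delta^*\le1$, and that access $f$ only by parametric queries. Let $M=p(q+1)$.*

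1. *If $a$ has $p$ positive and $q$ negative entries, $M$ queries suffice to find $\delta^*$ deterministically.*
2. *Let $a$ be the vector (10) and let $\varepsilon>0$. For every randomized algorithm that always makes fewer than $M$ queries, there are a function $f$ and an oracle for which it outputs $\delta^*$ with probability at most $\varepsilon$.*

By scaling, any positive upper bound on $\delta^*$ can replace $1$.

*Proof.* For part 1, run Algorithm 1 from $\delta_1=1$. If it has not returned after $M$ iterations, then $\delta_{M+1}=\delta^*$ by Theorem 12, and no further query is needed.

For part 2, fix an integer $K\ge M/\varepsilon$. Choose $K_1,\dots,K_M$ independently and uniformly from $[K]$, and build $f$ from (11) and Lemma 13. The oracle follows Lemma 13(a) when $\delta\le\rho_1$, and otherwise returns the minimizer $T_l$ of least index. By averaging, it suffices to bound the success probability of a deterministic algorithm on this random instance.

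Consider the intervals

$$J_l=[\rho_l-d_l/3,\ \rho_l+d_l/3]=[\rho_{l+1}-4d_l/3,\ \rho_{l+1}-2d_l/3].$$

For fixed $K_{l+1},\dots,K_M$, the $K$ possible intervals $J_l$ are pairwise disjoint. A query below $J_l$ is smaller than $\rho_1$. A query $\delta$ above $J_l$ satisfies $\delta-\rho_1>d_l/3\ge M(\rho_l-\rho_1)$, so its answer is found by minimizing $i(\rho_i-\delta)$ over $l\le i\le M$. Thus the answer to any query outside $J_l$ is determined by $K_l,\dots,K_M$.

Pad the algorithm so that it makes exactly $M-1$ queries. Call them $x_M,x_{M-1},\dots,x_2$ in order, and call its output $x_1$. The event that $x_i\notin J_i$ for all $i>l$, and the value of $x_l$ on this event, are determined by $K_{l+1},\dots,K_M$. Hence $l$ is the largest index with $x_l\in J_l$ with probability at most $1/K$. A correct output has $x_1=\rho_1\in J_1$, so the success probability is at most $M/K\le\varepsilon$. □

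## 4 Future Directions

Theorem 16 concerns parametric queries only. It does not apply to algorithms that evaluate $f$ on sets of their choice, as the algorithm of [4] does, or that minimize other functions derived from $f$. It would be interesting to have exact bounds in such models.

Our extremal functions are sums of a modular function and a directed cut function, and the quadratic examples use dense graphs with capacities on many scales. One may ask for the exact worst case on sparse graphs, or for line search in matroid polytopes.
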